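# A Short Convergence Proof for the Mehrotra–Sun Algorithm for Convex Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mehrotra and Sun showed that their method of analytic centers for convex quadratic programming, started near the center of a bounded region with $m$ linear constraints, multiplies the optimality gap by at most $1-.0004/\sqrt m$ at every iteration. We give a short, self-contained proof of this theorem with the same algorithm, starting condition and constants. Inexact search directions are also covered. The proof uses concavity, the factorization of a quadratic in one variable, and two elementary bounds on $\ln(1+u)$. It needs no third derivatives and no comparison of Hessians at different points. We include the standard starting and rounding arguments, which give the bound of $O(n^{3.5}L)$ arithmetic operations when $m=O(n)$ and a square root counts as one operation.

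**Key Words:** analytic center, convex quadratic programming, interior point methods, method of centers, potential function.

## 1. Introduction

The problem studied in this paper is

$$(QP)\quad\begin{cases}\text{maximize} & q(x)\equiv\frac12x^TQx+c^Tx\\ \text{subject to} & x\in P\equiv\{x\in R^n\mid s_i(x)\equiv a_i^Tx-b_i\ge0,\ i=1,\dots,m\},\end{cases}$$

where $Q$ is symmetric and negative semidefinite. Its optimal value is denoted by $z^*$. When counting operations we assume that the data are integers and that $m=O(n)$. The input length is then $L=n^2+mn+\ln\Pi$, where $\Pi$ is the product of the absolute values of the nonzero data. Arithmetic is exact, and the square roots that occur in the algorithm count as one operation each.

Kozlov, Tarasov and Khachiyan [7] proved that (QP) is solvable in polynomial time. Mehrotra and Sun [9] obtained a bound of $O(n^{3.5}L)$ operations from Huard's method of centers [6], building on the linear programming algorithms of Renegar [14] and Vaidya [15]. Their main result is the convergence theorem [9, Theorem 3.3]. Its proof computes the whole Taylor series of a potential function, bounds the coefficients through a recursion, compares the gradient with the Hessian near the center, and differentiates along the path of centers.

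The usual approach to primal methods today is the self-concordance theory of Nesterov and Nemirovskii [13]; see Chewi [2] for a recent account. There one verifies a bound on third derivatives, integrates it to compare Hessians at nearby points, proves that the Newton decrement contracts, and estimates the effect of a parameter change on the decrement. Direct analyses are known for other algorithms, including the $O(n^3L)$ methods of Goldfarb and Liu [4] and Monteiro and Adler [11]. Mehlhorn and Saxena [8] give a particularly elementary one for linear programming. These analyses rely on dual solutions and do not give the theorem of [9].

Our proof requires neither self-concordance theory nor dual solutions. The Newton step is analyzed on two lines through the current point, and on each of them the potential is a sum of logarithms of linear functions. The increase of the lower bound on $z^*$ is analyzed by one inequality, (4.3), which needs only concavity. This inequality also applies to a *decrease* of the lower bound. Applied in that direction, it bounds its own unknown coefficient and gives the convergence rate as well. The objective value therefore never has to be estimated from the distance to the center.

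Several ingredients are known. From [9] we keep the invariant, the division of an iteration into two parts, and the comparison of the Newton step with a step toward the center. Lemma 2.2 combines the argument of [9, Lemma 2.4] with a linearization of the logarithm, which is also used in [9]. Related estimates of potential values occur in long-step analyses [3], [1, §11.5]. Factoring a barrier along a line is a standard way to verify self-concordance [5], [1, §9.6], and the first estimate in (4.1) is a special case of [12, Theorem 4.1.7]. Our contribution is the short route through these facts, in particular the two-sided use of (4.3), which we have not seen elsewhere. Each of these facts is proved below where it is used.

Section 2 gives two properties of the potential function. Section 3 states the algorithm and derives the convergence theorem from two lemmas, which are proved in Section 4. The rounding lemma at the end of Section 4 and the starting point of Section 5 are needed only for the operation count.

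## 2. Analytic Centers and the Potential Function

Until Section 5 we assume that $P$ is bounded. For a *level* $z$, let $P_z=\{x\in P\mid q(x)\ge z\}$, and let $\operatorname{int}P_z$ be the set where $q(x)>z$ and all $s_i(x)>0$. When this set is nonempty, define on it the potential function

$$F(x,z)=m\ln(q(x)-z)+\sum_{i=1}^m\ln s_i(x).$$

Each term is concave in $x$, and the Hessian is negative definite because the $a_i$ span $R^n$. Also, $F$ tends to $-\infty$ at the boundary. It therefore has a unique maximizer $\omega=\omega(z)$, the *analytic center* of $P_z$. We write

$$f(x,z)=F(\omega(z),z)-F(x,z)\ge0,\qquad \|h\|_x=\sqrt{h^T\nabla^2f(x,z)h}.$$

Gradients and Hessians are taken with respect to $x$. We estimate logarithms by

$$\ln(1+u)\le u\quad(u>-1),\qquad \ln(1+u)\ge u-u^2\quad(|u|\le\tfrac12).\tag{2.1}$$

The first lemma describes the potential along a line.

**Lemma 2.1** Let $x\in\operatorname{int}P_z$ and $h\in R^n$. There are real numbers $r_1,\dots,r_{3m}$ such that $x+th\in\operatorname{int}P_z$ exactly when all $1+tr_j>0$, and then

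$$f(x+th,z)=f(x,z)-\sum_j\ln(1+tr_j).\tag{2.2}$$

They satisfy $\sum_jr_j=-\nabla f(x,z)^Th$ and $\sum_jr_j^2=\|h\|_x^2$.

**Proof:** Each ratio $s_i(x+th)/s_i(x)$ has the form $1+tr_i$. A concave quadratic in $t$ that equals $1$ at $t=0$ factors over the reals, so

$$\frac{q(x+th)-z}{q(x)-z}=(1+tr)(1+tr'),\qquad rr'\le0.$$

One of these two factors is at least $1$, so their product is positive exactly when both are. Listing $r$ and $r'$ each $m$ times after $r_1,\dots,r_m$ gives (2.2). The two identities follow by differentiating (2.2) once and twice at $t=0$. (Q.E.D.)

The second lemma shows that the center at one level bounds the potential at every level.

**Lemma 2.2** Let $\omega=\omega(z)$ and $\gamma=q(\omega)-z$. Then $z^*-z\le2\gamma$, and for every level $w$ and every $y\in\operatorname{int}P_w$,

$$F(y,w)\le F(\omega,z)-\frac{m(w-z)}{\gamma}.\tag{2.3}$$

**Proof:** The concave function

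$$G(y)=m\,\frac{q(y)-z}{\gamma}+\sum_{i=1}^m\frac{s_i(y)}{s_i(\omega)}$$

has $\nabla G(\omega)=\nabla F(\omega,z)=0$. Hence $G(y)\le G(\omega)=2m$ for all $y$. Taking $y$ optimal for (QP) and dropping the nonnegative sum gives $z^*-z\le2\gamma$. For $y\in\operatorname{int}P_w$, (2.1) gives

$$F(y,w)-F(\omega,z)=m\ln\frac{q(y)-w}{\gamma}+\sum_{i=1}^m\ln\frac{s_i(y)}{s_i(\omega)}\le G(y)-2m-\frac{m(w-z)}{\gamma},$$

and (2.3) follows. (Q.E.D.)

## 3. The Algorithm and Its Convergence

The following is Algorithm 3.2 of [9], with its original parameters $\epsilon=.03$ and $\alpha=.001$.

**Algorithm 3.1**

**Input:** $z^0$ and $x^0\in\operatorname{int}P_{z^0}$.

**For** $k=0,1,\dots$ **do:**

1. Solve $\nabla^2f(x^k,z^k)\,p=-\nabla f(x^k,z^k)$.
2. Set $x^{k+1}=x^k+\epsilon p/\sqrt{p^T\nabla^2f(x^k,z^k)p}$, or $x^{k+1}=x^k$ if $p=0$.
3. Set $z^{k+1}=z^k+\dfrac{\alpha}{\sqrt m}\,(q(x^{k+1})-z^k)$.

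**Theorem 3.2** (Mehrotra and Sun) Suppose that $P$ is bounded, $x^0\in\operatorname{int}P_{z^0}$ and $f(x^0,z^0)\le.003$. Then for every $k$ we have $x^k\in\operatorname{int}P_{z^k}$, $f(x^k,z^k)\le.003$, and

$$\frac{z^*-z^{k+1}}{z^*-z^k}\le1-\frac{.0004}{\sqrt m}.\tag{3.1}$$

We use one lemma for the change of the point and one for the change of the level. Their proofs are in Section 4.

**Lemma 3.3** Let $x\in\operatorname{int}P_z$, and let $x^+$ be obtained from $(x,z)$ by Steps 1 and 2. Then $x^+\in\operatorname{int}P_z$ and

$$f(x^+,z)\le\max\{f(x,z)-.0003,\ .0027\}.\tag{3.2}$$

**Lemma 3.4** Let $x\in\operatorname{int}P_z$ with $f(x,z)\le.003$, and let $z^+=z+\alpha(q(x)-z)/\sqrt m$. Then $x\in\operatorname{int}P_{z^+}$,

$$f(x,z^+)\le f(x,z)+.0002,\qquad\text{and}\qquad q(x)-z\ge.43\,(z^*-z).\tag{3.3}$$

**Proof of Theorem 3.2:** Suppose inductively that $x^k\in\operatorname{int}P_{z^k}$ and $f(x^k,z^k)\le.003$. Lemma 3.3 gives $f(x^{k+1},z^k)\le.0027$. Lemma 3.4, applied to $(x^{k+1},z^k)$, then gives $x^{k+1}\in\operatorname{int}P_{z^{k+1}}$, $f(x^{k+1},z^{k+1})\le.0029$, and

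$$z^{k+1}-z^k=\frac{.001}{\sqrt m}\,(q(x^{k+1})-z^k)\ge\frac{.00043}{\sqrt m}\,(z^*-z^k).$$

This completes the induction and proves (3.1). (Q.E.D.)

The algorithm is finished by a rounding step.

**Lemma 3.5** Let $P$ be bounded, the data integral and $m=O(n)$, and put $D=(m+n)!\,\Pi^2=2^{O(L)}$. From any $x\in P$ with $z^*-q(x)<1/(2D^4)$, an optimal solution can be computed in $O(n^4)$ operations.

Suppose that, in addition to the hypotheses of Theorem 3.2, we have $z^*-z^0\le2^{O(L)}$. Since $q(x^k)>z^k$, the accuracy required by Lemma 3.5 is reached in $O(\sqrt mL)$ iterations. Each costs $O(n^3)$ operations, and $L\ge n^2$. An exact optimal solution is thus found in $O(n^{3.5}L)$ operations.

The linear system in Step 1 need not be solved exactly. For $x\ne\omega$, the proof of Lemma 3.3 uses only two properties of the step $d=x^+-x$:

$$\|d\|_x\le\epsilon,\qquad \nabla f(x,z)^Td\le\epsilon\,\frac{\nabla f(x,z)^T(\omega-x)}{\|\omega-x\|_x}.\tag{3.4}$$

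Theorem 3.2 therefore holds for any steps with these properties. This is the condition of [9, Lemma 3.7], where the bound on $\|d\|_x$ is implicit.

## 4. Analysis

We now prove the three lemmas of Section 3. Their earlier numbers are shown in brackets.

**Lemma 4.1 [Lemma 3.3]** From any $x\in\operatorname{int}P_z$, Steps 1 and 2 produce a point $x^+\in\operatorname{int}P_z$ that satisfies (3.2).

**Proof:** If $x=\omega$, then $x^+=x$ and $f(x^+,z)=0$. Otherwise write $\omega=x+Th$ with $T>0$ and $\|h\|_x=1$, and put $\sigma=-\nabla f(x,z)^Th$. The numbers $r_j$ of Lemma 2.1 satisfy $\sum r_j=\sigma$ and $\sum r_j^2=1$, and so $0<1+Tr_j\le1+T$.

The function (2.2) attains its minimum value $0$ at $t=T$. Its derivative vanishes there, that is, $\sum r_j/(1+Tr_j)=0$. Subtracting this sum from $\sum r_j$, and then evaluating (2.2) at $T$, we obtain

$$\sigma=\sum_j\frac{Tr_j^2}{1+Tr_j}\ge\frac{T}{1+T},\qquad f(x,z)=\sum_j\ln(1+Tr_j)\le\sigma T.\tag{4.1}$$

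By the Cauchy–Schwarz inequality, the step $d=x^+-x$ minimizes $\nabla f(x,z)^Td$ subject to $\|d\|_x\le\epsilon$. Comparison with $\epsilon h$ gives $\nabla f(x,z)^Td\le-\epsilon\sigma$, so (3.4) holds.

Now apply Lemma 2.1 to the direction $d$. The numbers it provides have absolute value at most $\epsilon<\frac12$. Hence $x^+\in\operatorname{int}P_z$, and (2.1) gives

$$f(x^+,z)\le f(x,z)+\nabla f(x,z)^Td+\|d\|_x^2\le f(x,z)-.03\,\sigma+.0009.\tag{4.2}$$

If $\sigma\ge1/25$, the right side is at most $f(x,z)-.0003$. If $\sigma<1/25$, then (4.1) gives $\sigma>0$, $T<1/24$ and $f(x,z)<1/600$. The right side is then less than $1/600+.0009<.0027$. (Q.E.D.)

**Lemma 4.2 [Lemma 3.4]** If $x\in\operatorname{int}P_z$, $f(x,z)\le.003$ and $z^+=z+\alpha(q(x)-z)/\sqrt m$, then $x\in\operatorname{int}P_{z^+}$ and (3.3) holds.

**Proof:** With $\omega$ and $\gamma$ as in Lemma 2.2, define $\delta$ by

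$$q(x)-z=\Big(1-\frac{\delta}{\sqrt m}\Big)\gamma.$$

For $|t|\le\frac12$, consider the level $w=z+t(q(x)-z)/\sqrt m$. Since $q(x)-w=(1-t/\sqrt m)(q(x)-z)>0$, we have $x\in\operatorname{int}P_w$. By (2.3) and (2.1), respectively,

$$\begin{aligned}F(\omega(w),w)&\le F(\omega,z)-t\sqrt m+t\delta,\\ F(x,w)&=F(x,z)+m\ln(1-t/\sqrt m)\ \ge\ F(x,z)-t\sqrt m-t^2.\end{aligned}$$

Subtraction cancels the terms $t\sqrt m$ and leaves

$$0\le f(x,w)\le f(x,z)+t\delta+t^2.\tag{4.3}$$

Taking $t=-.1$ gives $\delta\le.13$. Taking $t=\alpha=.001$ then gives $f(x,z^+)\le f(x,z)+.000131$. Finally, $q(x)-z\ge.87\gamma\ge.435(z^*-z)$ by Lemma 2.2. (Q.E.D.)

The proof of Theorem 3.2 is now complete. The remaining lemma combines ordinary active set steps with the classical separation of rational values. Rounding for (QP) goes back to [7] and is also the subject of [10].

**Lemma 4.3 [Lemma 3.5]** Let $P$ be bounded, the data integral and $m=O(n)$. Any $x\in P$ with $z^*-q(x)<1/(2D^4)$ can be converted to an optimal solution in $O(n^4)$ operations.

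**Proof:** For a set $I$ of constraints, let $V_I=\{v\mid s_i(v)=0,\ i\in I\}$. Call a number *critical* if it is the maximum of $q$ on some $V_I$. The maximizers on $V_I$ are given by the linear system

$$Qv+c+\sum_{i\in I}\mu_ia_i=0,\qquad s_i(v)=0\quad(i\in I).$$

The minors of its matrix are at most $D$ in absolute value. By Cramer's rule, each critical number is therefore an integer multiple of $1/(2e^2)$ for some positive integer $e\le D$. Distinct critical numbers thus differ by at least $1/(2D^4)$. Moreover, $z^*$ is critical: if $I$ is the set of constraints active at an optimal solution, that solution maximizes $q$ on $V_I$ locally, and hence globally.

Let $I$ be the set of constraints active at $x$. In $O(n^3)$ operations, Gaussian elimination finds either a maximizer $v$ of $q$ on $V_I$ or a ray from $x$ in $V_I$ along which $q$ increases linearly. If it finds a maximizer $v\in P$, stop. Otherwise move $x$ toward $v$, or along the ray, as far as the bounded set $P$ allows, and repeat.

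Each move enlarges $I$ and does not decrease $q$. After at most $m+1$ rounds we therefore stop at a point $v\in P$ whose value is critical and exceeds $z^*-1/(2D^4)$. This value must be $z^*$. (Q.E.D.)

## 5. Initial Problem Transformation

We finally show that the operation bound holds for any (QP) with integer data and $m=O(n)$, without assuming boundedness or a starting point. We use the familiar big-$M$ construction in which the slacks have a constant sum; compare [8, §4].

By writing each variable as a difference of two nonnegative variables, we may assume that the $a_i$ span $R^n$. Put $m'=m+2$ and $B=1+\sum_i|b_i|$. For positive integers $M$ and $U\ge(1000m'+1)B$, both of magnitude $2^{O(L)}$, consider

$$(QP')\quad\begin{cases}\text{maximize}& q'(x,\tau)\equiv q(x)-M\tau\\ \text{subject to}& s_i(x)+\tau\ge0\quad(i=1,\dots,m),\qquad \tau\ge0,\\ & m'U-\tau-\sum_i(s_i(x)+\tau)\ge0.\end{cases}$$

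The input length is $O(L)$. The $m'$ slacks sum to $m'U$, so the feasible set is bounded. By Cramer's rule we can specify $K=2^{O(L)}$ such that $q'$ varies by at most $K$ on this set.

**The starting point.** Take $y^0=(0,U)$ and $z^0=q'(y^0)-1000m'K$. Every slack at $y^0$ is at least $U-B>0$. At any feasible point, the product of the slacks is at most $U^{m'}$ by the arithmetic–geometric mean inequality. For $(QP')$ we therefore have

$$f(y^0,z^0)\le m'\ln\frac{U}{U-B}+m'\ln\Big(1+\frac1{1000m'}\Big)\le.002.$$

The initial gap is at most $(1000m'+1)K=2^{O(L)}$. By Section 3, $(QP')$ can be solved exactly in $O(n^{3.5}L)$ operations.

**Recovering a solution.** Suppose that (QP) has an optimal solution. Then its optimality conditions

$$x^*\in P,\qquad \mu\ge0,\qquad \nabla q(x^*)+\sum_i\mu_ia_i=0,\qquad \mu_is_i(x^*)=0\quad(i=1,\dots,m)$$

are solvable. They become linear once we fix which factor of each product vanishes, so they have a solution with entries of magnitude at most $2^{O(L)}$. We can thus choose $M$ and $U$ in advance so that $M>\sum_i\mu_i$ and $m'U\ge\sum_is_i(x^*)$.

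The point $(x^*,0)$ is then feasible for $(QP')$, and every feasible $(x,\tau)$ satisfies

$$q(x)\le q(x^*)+\nabla q(x^*)^T(x-x^*)=z^*-\sum_i\mu_is_i(x)\le z^*+\tau\sum_i\mu_i.$$

Hence every optimal solution of $(QP')$ has $\tau=0$ and solves (QP).

If it is not known whether (QP) has an optimal solution, we solve $(QP')$ with $U$ and again with $2U$. An optimal solution exists exactly when both runs return $\tau=0$ and the same value. We have just shown that this condition is necessary. If it holds, the first solution is optimal for the second problem and has positive slack in its last constraint. It is therefore a local, and hence global, maximizer of $q$ on $P$.
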